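# OMITTING BETTER KNOWN TREATMENTS IN A TWO-STAGE BANDIT WITH ANY NUMBER OF ARMS

Claude

*Autonomous unpublished manuscript*

Key Words: Multi-armed bandit; Two-stage decision; Prior weight; Optimal strategy

## ABSTRACT

Any number of treatments with dichotomous outcomes are available for $N$ patients. Some are tried in a first stage, and the one with the largest posterior mean is given to the remaining patients. The priors are independent beta distributions with parameters at least one and means bounded away from 0 and 1. The prior of treatment $i$ is worth $b_i$ observations. We prove that, after $O(\log N)$ exceptions are removed, the treatments in an optimal first stage satisfy $\sum b_i\log^2(e+N/b_i)=O(N)$. Hence, if every $b_i\ge b$, only $O(\log N+N/\{b\log^2(e+N/b)\})$ treatments are tried, however many are available. This order is attained for $b\ge\log^2N$. For $\log^2N\le b\le N/\log^2N$, the largest possible number is asymptotic to $N/\{2b\log^2(N/b)\}$. When the prior means are equal and boundedly many treatments are poorly known, we also determine all but one of the optimal group sizes, up to constant factors and rounding. With three treatments, a better known one can receive order $N^{2/3}$ patients while a new one receives order $N^{1/2}$.

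## 1. INTRODUCTION

Suppose that $k$ treatments could be given to a population of $N$ patients, and that each response is a success or a failure. A trial is run on part of the population, and the treatment that then looks best is given to everyone else. The aim is to maximize the expected number of successes. This is a *two-stage bandit problem*. Some treatments are new and others have a long record, so the first question for the designer is which treatments belong in the trial at all.

Most Bayesian work concerns two arms. Canner (1970) studied equal group sizes. Berry and Pearson (1985) and Witmer (1986) treated the case of one known arm, which can be left out of the first stage. Cheng, Su and Berry (2003) and Stallard et al. (2017) found first stages of order $\sqrt N$ for fixed priors, and Hardwick and Stout (2002) computed exact designs. Gittins and Wang (1992) and Yu (2011) showed that, at a given prior mean, an arm loses value as it becomes better known.

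Our starting point is Yue (1999), who asked when an arm that is better known, but still uncertain, can be omitted. For two arms and fixed $N$, he proved that this happens once its prior is sufficiently concentrated. He also conjectured that, with equal prior means, the less known arm should receive the larger group.

With many arms, the difficulty is that the value of information is not concave in the sample size (Radner and Stiglitz, 1984). Frazier and Powell (2010) showed that it can therefore be better to ignore some alternatives than to sample all of them equally. For identical normal priors and a large fixed budget, Ramírez-Ruiz and Moreno-Bote (2021) calculated the asymptotically best number of arms among even allocations. Paes Leme et al. (2025) showed that a variance budget for normal variables can be allocated almost optimally among boundedly many of them. We know of no published bound on the number of arms in an exactly optimal design with unequal priors.

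In this study we give such a bound, for beta priors with parameters at least one and means bounded away from 0 and 1. Let $b_i$ be the number of observations that the prior of arm $i$ is worth. The groups of size at most $b_i$ decrease geometrically, so there are $O(\log N)$ of them. All the other arms in the trial satisfy

$$\sum_i b_i\log^2(e+N/b_i)\le CN$$

(Theorem 3.7). The constants do not depend on $k$, on the $b_i$, or on the differences between the prior means. Theorem 3.9 shows that the resulting bound on the number of arms is sharp when the $b_i$ are at least $\log^2N$. We then return to Yue's assumption of equal prior means and find the order of the individual group sizes, provided boundedly many arms are poorly known (Theorem 3.10). It follows that the analogue of his conjecture for three arms fails by a power of $N$.

## 2. ASSUMPTIONS

Let $k\ge2$ and $N\ge2$. The success probabilities $\theta_i\sim Beta(\alpha_i,\beta_i)$ are independent. Arm $i$ has *weight* $b_i=\alpha_i+\beta_i$ and prior mean $\mu_i=\alpha_i/b_i$. We fix $\delta\in(0,1/2]$ and assume throughout that

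$$\alpha_i,\beta_i\ge1,\qquad \delta\le\mu_i\le1-\delta. \tag{1}$$

Yue's main model has $k=2$, $\mu_1=\mu_2$ and $b_1\le b_2$.

A strategy assigns $K_i\ge0$ patients to arm $i$ in the first stage, where $K=\sum K_i\le N$. The other $N-K$ patients receive an arm with the largest posterior mean. An *optimal* strategy $(K_1^*,\dots,K_k^*)$ maximizes the expected number of successes and, subject to this, has the smallest $K$. Arm $i$ is *used* if $K_i^*>0$ and *omitted* otherwise.

The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $\delta$. We write $x\asymp y$ for $cy\le x\le Cy$, and $x\sim y$ for $x/y\to1$.

We shall use some standard facts. A log-concave density has universally bounded kurtosis and is bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007, Section 5). Under (1) the beta density $f$ is log-concave, so this fact and Stirling's formula give

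$$c\sqrt b\,\exp\Big\{-\frac{b(x-\mu)^2}{x(1-x)}\Big\}\le f(x)\le C\sqrt b. \tag{2}$$

Under (1) the beta-binomial probabilities and their tail sums are log-concave sequences. Finally, by Pinsker's inequality, the total variation distance between $Bin(n,x)$ and $Bin(n,y)$ is at most $|y-x|\sqrt{n/\{x(1-x)\}}$.

## 3. KNOWN TRIAL LENGTH

Let $X_i$ be the posterior mean of $\theta_i$ after the first stage. The utility of a strategy is

$$U=\sum_iK_i\mu_i+(N-K)V,\qquad V=E\max_iX_i .$$

We first study one arm and drop its subscript. After $S$ successes in $n$ trials, the posterior mean is $X(n)=(\alpha+S)/(b+n)$. Put $X(\infty)=\theta$ and

$$s(n)^2=Var\,X(n)=\frac{\mu(1-\mu)n}{(b+1)(b+n)},$$

$$T(n,x)=P(X(n)>x),\qquad \ell(n,x)=E(X(n)-x)^+-(\mu-x)^+ .$$

Thus $\ell(n,x)$ is the value of $n$ observations against a known competitor $x$. It is nonnegative and nondecreasing in $n$, since $X(n)$ is a martingale. As a function of $x$, it is 1-Lipschitz and largest at $\mu$.

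**Lemma 3.1** *Let $\alpha,\beta\ge1$ and $n\mu(1-\mu)\ge\delta/2$, with no other restriction on $\mu$. Then each of the events $X(n)\ge\mu+cs(n)$ and $X(n)\le\mu-cs(n)$ has probability at least $c$.*

Proof: Write $S-n\mu=(S-n\theta)+n(\theta-\mu)$ and $v=\mu(1-\mu)$. Since $E\theta^2(1-\theta)^2\le4v^2$, the first term has fourth moment at most $12n^2v^2+nv$. The second has fourth moment at most $C(n^2Var\,\theta)^2$. As $Var\,S\ge\max(nv,n^2Var\,\theta)$, the kurtosis of $S$ is bounded. Hölder's inequality now shows that the positive and negative parts of $X(n)-\mu$ have mean at least $cs(n)$. Apply the Paley–Zygmund inequality to each. □

Under (1) the lemma applies to every $n\ge1$. Hence

$$cs(n)-|x-\mu|\le\ell(n,x)\le s(n). \tag{3}$$

The next lemma is a quantitative form of nonconcavity. If an arm is very unlikely to overtake its competitor, then doubling its sample multiplies its value by a large factor.

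**Lemma 3.2** *For every $B$ there is $C_B=C_B(\delta)$ such that, for $n\ge1$,*

$$T(n,x)\le\exp\{-C_B(1+n/b)\}\quad\text{implies}\quad \ell(2n,x)\ge B\,\ell(n,x).$$

Proof: For large $C_B$, Lemma 3.1 gives $x>\mu$. We may assume $T(n,x)>0$, since otherwise $\ell(n,x)=0$. Then $T(n,x)\ge P(S=n)\ge\delta^n$. With $\epsilon=b/(b+n)$, this gives $n\epsilon\ge C_B/\log(1/\delta)$. So $n\epsilon$, and hence both $n$ and $b$, may be taken as large as we wish.

Define

$$p_t=P(S=t),\qquad x_t=\frac{\alpha+t}{b+n},\qquad \tau_t^2=n(1-x_t)\ge\delta n\epsilon,$$

$$t_*=\frac{(n+1)(\alpha-1)}{b-2},\qquad z_t=\frac{\epsilon(t-t_*)}{\tau_t}.$$

We have $\delta/2\le t_*/n\le1-\delta/2$. Direct calculation gives

$$\rho_t:=1-\frac{p_t}{p_{t-1}}=\frac{(b-2)(t-t_*)}{t(\beta+n-t)} .$$

This is nondecreasing in $t$ by log-concavity, and $\rho_t\asymp z_t/\tau_t$ for $t>t_*$.

Now let $t$ be the least integer with $x_t>x$. Given $Z\ge1$, we claim that $z_t\ge Z$ if $C_B$ is large enough. Suppose not. Put $t'=\max(t,\lfloor t_*\rfloor+1)$ and $\tau=\tau_{t'}$, so that $z_{t'}<Z$. For $t_*<v\le\min(n,t'+\tau)$ we have $\tau_v^2\ge\tau^2-\tau\ge\tau^2/4$. Hence $z_v\le2Z+2$ and $\rho_v\le1/2$. But $\rho_n=1-(\alpha+n-1)/(n\beta)>1/2$, so $t'+\tau<n$.

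Since $Var\,S\le n/\epsilon$, Chebyshev's inequality shows that the modal probability $p_{\lfloor t_*\rfloor}$ is at least $c\sqrt{\epsilon/n}$. Thus, for $t'\le v\le t'+\tau$,

$$p_v\ge c\sqrt{\epsilon/n}\,\exp\{-2(v-t_*+1)\rho_v\}\ge c\sqrt{\epsilon/n}\,e^{-CZ^2/\epsilon}.$$

Summing gives $T(n,x)\ge c\epsilon e^{-CZ^2/\epsilon}$, which contradicts the hypothesis for large $C_B$. This proves the claim. It follows that

$$(b+n)\ell(n,x)\le\sum_{j\ge0}(j+1)p_{t+j}\le p_t/\rho_t^2\le Cp_t\tau_t^2/Z^2 .$$

Next let $t-\tau_t\le v\le t$. Then $v\ge t_*$, so $p_v\ge p_t$ and $x_v\ge\delta/2$. Apply Lemma 3.1 to the posterior given $S=v$. With conditional probability at least $c$,

$$X(2n)\ge x_v+c_1\tau_t/(b+n),$$

where $c_1=c_1(\delta)\in(0,1)$. Summing over $t-c_1\tau_t/2\le v\le t$ gives $(b+n)\ell(2n,x)\ge cp_t\tau_t^2$. The ratio $\ell(2n,x)/\ell(n,x)$ is therefore at least $cZ^2$, and we choose $Z$ to make this at least $B$. □

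We also need two estimates of the tail.

**Lemma 3.3** *If $n\ge1$, $L\ge C$ and $T(n,x)\le e^{-L}$, then $\ell(n,x)\le C(x-\mu)T(n,x)/L$.*

Proof: As before, $x>\mu$ and we may assume $T(n,x)>0$. Let $t$ be the least integer with $x_t>x$, and put $T_v=P(S\ge v)$. By Lemma 3.1, there is $c_0\in(0,1)$ such that $t_0=\lceil n\mu+c_0\rceil$ has $T_{t_0}\ge c$. For large $L$, therefore, $t_0<t\le n$ and

$$a:=\frac{\log(T_{t_0}/T_t)}{t-t_0}\ge\frac{L}{2(t-t_0)} .$$

Log-concavity gives $T_{t+j}\le T_te^{-aj}$. It also gives $a\le\log(T_{t_0}/T_n)/(n-t_0)\le C$, because $T_n\ge\delta^n$ and $n-t_0\ge\max(1,\delta n-2)$. Hence

$$(b+n)\ell(n,x)\le\sum_{j\ge0}T_{t+j}\le CT_t/a\le CT_t(t-t_0)/L .$$

Finally, $(b+n)(x-\mu)\ge t-1-n\mu\ge c_0(t-t_0)$. □

**Lemma 3.4** *Let $\sigma^2=\mu(1-\mu)/b$, $x=\mu+z\sigma$ and $h=\sigma/z$. Suppose $z\to\infty$ and $z^2/b\to0$. Then $h(\log f)'(x)\to-1$ and $\log\{hf(x)\}\sim-z^2/2$. Moreover, uniformly in $n\ge1$,*

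$$T(n,x)=hf(x)\{e^{-bz^2/(2n)}+o(1)\},\qquad \ell(n,x)=h^2f(x)\{e^{-bz^2/(2n)}+o(1)\}.$$

Proof: The first two assertions follow from $f(\mu)\asymp1/\sigma$ and

$$(\log f)'(y)=\frac{-b(y-\mu)+2y-1}{y(1-y)} .$$

This formula also gives $f(x+hv)/f(x)\to e^{-v}$ for fixed $v$. By log-concavity, the ratio is eventually at most $e^{-v/2}$ for all $v>0$, and at most $e^{2|v|}$ for all $v<0$.

Passing to a subsequence, suppose first that $bz^2/n\to a^2<\infty$. The event $X(n)>x$ is the event $S/n>x+hbz^2/n$. Given $\theta=x+hv$, its probability tends to $P(\xi<v)$ for almost every $v$, where $\xi$ is normal with mean $a^2$ and variance $a^2$. For $v<0$ the probability is at most $\exp(-2nh^2v^2)$ by Hoeffding's inequality, and $nh^2$ is bounded away from zero. Since $\ell(n,x)=E[\theta-x;\,X(n)>x]$, dominated convergence gives

$$\frac{T(n,x)}{hf(x)}\to Ee^{-\xi}=e^{-a^2/2},\qquad \frac{\ell(n,x)}{h^2f(x)}\to E(1+\xi)e^{-\xi}=e^{-a^2/2}.$$

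If $bz^2/n\to\infty$, both ratios tend to zero. This follows from the first case with arbitrarily large $a$, because $\ell$ is nondecreasing in $n$ and $hT(n,x)\le\ell(n,x-h)$. □

We now fix an optimal strategy that uses at least one arm. Write $n_i=K_i^*$, $s_i=s_i(n_i)$ and $M=N-\sum n_i$. The tie-breaking rule gives $U>N\max_i\mu_i$, so $M\ge1$ and $g_i:=V-\mu_i>0$. Put

$$W_i=\max_{j\ne i}X_j,\qquad D_i(n)=E\,\ell_i(n,W_i),\qquad D_i=D_i(n_i),\qquad P_i=P(X_i>W_i).$$

Note that $\sum P_i\le1$, and that $g_i=E(W_i-X_i)^+\ge E(W_i-\mu_i)^+$ by Jensen's inequality.

Replacing $n_i$ by $n_i+d$ changes $V$ by $D_i(n_i+d)-D_i$. Optimality therefore gives

$$(M-d)\{D_i(n_i+d)-D_i\}\le d\,g_i,\qquad -n_i\le d\le M. \tag{4}$$

Taking $d=-n_i$, we obtain

$$n_ig_i\le(M+n_i)D_i\le ND_i. \tag{5}$$

Call a used arm *regular* if $D_i(2n_i)\le4D_i$ and $s_i\le Cg_i$, with $C$ as in the following proof.

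**Lemma 3.5** *We have $\sum D_i\le2\min_ig_i$ and $\sum n_i/(M+n_i)\le2$. At most six used arms are not regular.*

Proof: Let arm $l$ have the largest prior mean. Then $D_l=V-E\max(\mu_l,W_l)\le g_l$. Also $D_i\le E(X_i-W_i)^+$ and

$$\sum_{i\ne l}(X_i-W_i)^+\le\max_jX_j-X_l .$$

This proves the first inequality, and (5) gives the second.

Thus at most five arms have $n_i>M/2$. For the others, (4) and (5) give

$$D_i(2n_i)-D_i\le\frac{M+n_i}{M-n_i}D_i\le3D_i.$$

Finally, let $m$ be a used arm maximizing $\mu_m+cs_m$, with $c$ from Lemma 3.1. Every other used arm has $g_i\ge E(X_m-\mu_i)^+\ge c^2s_i$. □

For $0<\pi<1$, let $u_i(\pi)$ be the largest $u$ with $P(X_i\ge u)\ge\pi$. Then $T_i(n_i,x)<\pi$ for all $x\ge u_i(\pi)$.

**Lemma 3.6** *(i) For $0<a\le1$, at most $1+\pi^{-1}\log(1/a)$ arms satisfy $P(W_i<u_i(\pi))\ge a$.*

*(ii) If arm $i$ is regular and $\pi\le\exp\{-C_8(1+n_i/b_i)\}$, with $C_8$ from Lemma 3.2, then*

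$$D_i\le2s_iP(W_i<u_i(\pi)). \tag{6}$$

Proof: (i) Among $m$ such arms, take the one with the smallest $u_i(\pi)$. Independence gives $a\le(1-\pi)^{m-1}$.

(ii) By Lemma 3.2,

$$8E[\ell_i(n_i,W_i);\,W_i\ge u_i(\pi)]\le D_i(2n_i)\le4D_i.$$

So at least half of $D_i$ comes from the event $W_i<u_i(\pi)$. On that event use $\ell_i(n_i,W_i)\le s_i$. □

Part (ii) says that an arm with a small group must have a chance of winning without unusual luck. Part (i) says that few arms can be in that position at once. Call a used arm *light* if $K_i^*\le b_i$ and *heavy* otherwise.

**Theorem 3.7** *Assume (1). For every $k$, every $N$ and every optimal strategy, the following hold.*

*(i) The $j$th largest group among the light arms has at most $CNe^{-cj}$ patients. In particular, there are at most $C\log N$ light arms.*

*(ii) The heavy arms satisfy $\sum b_i\log^2(e+N/b_i)\le CN$.*

*(iii) For every $\varepsilon>0$ there is $A=A(\varepsilon,\delta)$ such that the heavy arms with $A\log N\le b_i\le N/A$ satisfy*

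$$\sum b_i\log^2(N/b_i)\le\big(\tfrac12+\varepsilon\big)N .$$

Proof: (i) Take $\pi=\exp(-2C_8)$. By (5) and (6), a regular light arm has $n_i/N\le CP(W_i<u_i(\pi))$. By Lemmas 3.5 and 3.6(i), at most $7+C\log(CN/m)$ light arms have $n_i\ge m$, for $1\le m\le N$. This proves (i).

(ii) Put a heavy arm in class $L$ if $L=\lfloor\log(N/b_i)\rfloor$. The classes below a fixed $L_0$ contribute at most $C\sum n_i\le CN$, so we may suppose that $L$ is large. By (5), a regular arm of class $L$ has

$$D_i\ge ce^{-L}s_i. \tag{7}$$

Let $u_i=u_i(e^{-L/2})$. Discard the arms that are not regular or have $P(W_i<u_i)\ge e^{-2L}$. There are at most $CLe^{L/2}$ of them in class $L$. They contribute at most $CNL^3e^{-L/2}$, which sums over $L$ to at most $CN$.

For a remaining arm, (7) shows that (6) fails. Hence $L/2<C_8(1+n_i/b_i)$, and so

$$n_i\ge cb_iL. \tag{8}$$

Again by (7), at least half of $D_i$ comes from the event $W_i\ge u_i$. Lemma 3.3 now gives

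$$D_i\le\frac CL\,E[(W_i-\mu_i)^+T_i(n_i,W_i)]\le\frac CL\,E(W_i-\mu_i)^+\,E\,T_i(n_i,W_i)\le\frac{Cg_iP_i}{L}.$$

The middle step holds because one factor is nondecreasing in $W_i$ and the other is nonincreasing. With (5) and (8), we obtain $P_i\ge cb_iL^2/N$. Since $\sum P_i\le1$, part (ii) follows.

(iii) Fix $\eta\in(0,1/4)$ and let $A\to\infty$. For the arms in question, $L\to\infty$ and $b_i/L\to\infty$. All the limits below are uniform over these arms.

Now take $u_i=u_i(e^{-(1-\eta)L})$. Discard the arms that are not regular, or have $n_i>M/L$, or have $P(W_i<u_i)\ge e^{-2L}$. By Lemmas 3.5 and 3.6(i), class $L$ loses at most $CLe^{(1-\eta)L}$ arms. Their total contribution over all classes is $o(N)$.

A remaining arm satisfies (7) and (8), by the argument above, and has $s_i\asymp\sigma_i$. Put $z_\pm^2=2(1\pm2\eta)L$ and $x_\pm=\mu_i+z_\pm\sigma_i$. By Lemma 3.4,

$$T_i(n_i,x_-)=e^{-(1-2\eta+o(1))L},\qquad \ell_i(n_i,x_+)=\sigma_ie^{-(1+2\eta+o(1))L}.$$

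The first relation gives $u_i>x_-$, so $P(W_i<x_-)<e^{-2L}$. Together with (7), this shows that

$$D_i\sim E[\ell_i(n_i,W_i);\ x_-\le W_i\le x_+].$$

Lemma 3.4 then gives $D_i\le(1+o(1))\sigma_iP_i/z_-$. Also $g_i\ge E(W_i-\mu_i)^+\ge(1-o(1))\sigma_iz_-$. By (5),

$$P_i\ge(1-o(1))\,z_-^2n_i/N .$$

Next take $d=\lceil\eta n_i\rceil$. Since $n_i=o(M)$, Lemma 3.4 and (4)–(5) give

$$(1-o(1))\exp\Big\{\frac{b_iz_-^2}{2n_i}\cdot\frac{\eta}{1+\eta}\Big\}\le\frac{D_i(n_i+d)}{D_i}\le1+\eta+o(1).$$

Hence $n_i\ge(1-o(1))b_iz_-^2/\{2(1+\eta)\}$, and so

$$P_i\ge(1-o(1))\,\frac{(1-2\eta)^2}{1+\eta}\cdot\frac{2b_iL^2}{N}.$$

Sum over $i$. Then choose $\eta$ small and $A$ large. □

If every weight is at least $N$, all used arms are light. Then all but $C\log N$ arms are omitted, and all but $\varepsilon N$ of the first-stage patients go to $C\log(2/\varepsilon)$ arms, for $0<\varepsilon<1$.

To show that Theorem 3.7 is sharp, we turn to equal prior means $\mu_i=\mu$. In that case $U=N\mu+MG$, where $G=V-\mu$. At least one arm is used, because one observation already gives a positive gain. Jensen's inequality, (3) and the Cauchy–Schwarz inequality show that any strategy has

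$$c\max_is_i\le G\le\Big(\sum_is_i^2\Big)^{1/2}. \tag{9}$$

**Lemma 3.8** *If the prior means are equal, then $M\ge cN$.*

Proof: Replace $n_i$ by $\lceil n_i/2\rceil$. By (3) and (9), the new value of $G$ is at least $\max(G-s_i,cs_i)\ge c'G$. Optimality gives $c'(M+\lfloor n_i/2\rfloor)\le M$, so $n_i\le CM$ for every $i$. Lemma 3.5 now gives $\sum n_i\le CM$. □

For $b\ge2$, let $J(N,b)$ be the largest number of arms used by an optimal strategy, over all $k$ and all priors that satisfy (1) and have every $b_i\ge b$.

**Theorem 3.9** *We have*

$$J(N,b)\le C\Big\{\log N+\frac{N}{b\log^2(e+N/b)}\Big\},$$

*and the reverse inequality holds, with $c$ in place of $C$, when $b\ge\log^2N$. If $N\to\infty$ with $\log^2N\le b\le N/\log^2N$, then*

$$J(N,b)\sim\frac{N}{2b\log^2(N/b)} .$$

Proof: Both upper bounds follow from Theorem 3.7. For the second, note that at most $A$ heavy arms have $b_i>N/A$, and that $\log N$ is of smaller order than the stated expression.

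For the lower bounds, take $k=N+2$ arms with prior $Beta(b/2,b/2)$, and suppose $J$ of them are used. At least two are omitted. Give one of these the label $0$, so that $W_0=\max_iX_i\ge\mu$. By Lemma 3.1,

$$D_0(1)\ge\ell(1,\mu)P(W_0=\mu)\ge c^{J+1}/b.$$

By (4) and (9), $(M-1)D_0(1)\le G\le\sqrt N/b$. Lemma 3.8 and $J\ge1$ now give $J\ge c\log N$.

Put $L=\log(N/b)$ and $J_0=N/(bL^2)$. It remains to show that $J\ge(1/2-o(1))J_0$ when $L\to\infty$ and $b\ge\log^2N$. We may assume $J\le J_0$. Let

$$h=\sigma/\sqrt{2L},\qquad m=\lceil bL\rceil,\qquad Q=\sum_{n_i>0}e^{-bL/n_i}.$$

Pass to a subsequence on which $Q/J_0\to q$ and $M/N$ converges.

For $|v|\le\sqrt L$, define $y_v>\mu$ by $hf(y_v)=e^{-v}/J_0$. Lemma 3.4 gives $y_v-\mu\sim\sigma\sqrt{2L}$ and $dy_v/dv\sim h$. It also gives

$$\sum_iP(X_i>y_v)=e^{-v}(q+o(1)),\qquad T(m,y_v)\sim e^{-1-v}/J_0. \tag{10}$$

In particular, $P(W_0\le y_v)\to\exp(-qe^{-v})$ for fixed $v$. Since $D_0(m)=\int_\mu^1P(W_0\le x)T(m,x)\,dx$, Fatou's lemma yields

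$$\liminf\frac{J_0D_0(m)}{h}\ge\int_{-\infty}^\infty e^{-1-v}\exp(-qe^{-v})\,dv=\frac1{eq},$$

where the right side is infinite if $q=0$. On the other hand,

$$G\le y_0-\mu+\sum_i\ell(n_i,y_0)\sim2Lh.$$

So (4) gives $J_0D_0(m)/h\le(2+o(1))N/M$. Therefore

$$eq\ge\lim M/(2N)>0. \tag{11}$$

We next show that no group is much larger than $bL$. Let $n_i\ge bL$, and put $I=[y_{-\sqrt L},\,y_{\sqrt L}]$. By (5) and (9), $D_i\ge c\sigma/(LJ_0)$. By (10) and (11), the probability that $W_i$ lies below $I$ is at most $\exp(1-ce^{\sqrt L})$. Above $I$, we have $\ell(n_i,x)\le Che^{-\sqrt L}/J_0$. Hence $D_i\sim E[\ell(n_i,W_i);\,W_i\in I]$.

Since $X_i$ lies below $I$ with probability tending to one, Lemma 3.4 gives

$$D_0(m)\ge(1-o(1))E[\ell(m,W_i);\,W_i\in I]\sim e^{bL/n_i-1}D_i .$$

By (4) and (5),

$$\frac m{M-m}\ge(1-o(1))\,e^{bL/n_i-1}\frac{n_i}{M+n_i}.$$

As $m=o(M)$, this first gives $n_i=O(m)$. It then gives $we^{1/w-1}\le1+o(1)$ for $w=n_i/(bL)\ge1$, which forces $w\to1$.

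Thus $\max_in_i\le(1+o(1))bL$. It follows that $eQ\le(1+o(1))J$ and $N-M=O(N/L)$. Now (11) gives $J\ge(1/2-o(1))J_0$. □

For the rest of this section, the prior means are equal and $b_1\le\dots\le b_k$. We ask how the patients are divided among arms of different weights. Put

$$\Lambda=\max\big(N\sqrt{b_1},\ b_1\sqrt N\big),\qquad \Lambda_j=2^{-j}\Lambda,\qquad \kappa_j=\min\big\{\Lambda_j^{1/2}b_j^{1/4},\ \Lambda_j^2/b_j^2\big\}.$$

Call an arm *poorly known* if its weight is less than $\Lambda^{2/3}$. The next theorem always applies with $r=k$. If $b_1\ge N$, it applies with $r=0$ for every $k$.

**Theorem 3.10** *Assume (1), equal prior means, and at most $r$ poorly known arms. For every optimal strategy there is a permutation $\omega$, with $b_{\omega(j)}\asymp b_j$, such that*

$$K^*_{\omega(j)}\le C\kappa_j\quad(j\le k),\qquad K^*_{\omega(j)}\ge c\kappa_j-1\quad(j<k).$$

*The constants depend only on $\delta$ and $r$.*

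Proof: We first show that $G\asymp N/\Lambda$. Comparison with the strategy that gives $\lfloor N/2\rfloor$ patients to arm 1 alone shows that $G\ge cN/\Lambda$. For the upper bound, use (9). If $b_1\ge N$, then $\sum s_i^2\le N/b_1^2$. Otherwise $\sum s_i^2\le r/b_1+N\Lambda^{-4/3}\le(r+1)/b_1$.

By (4) and Lemma 3.8,

$$D_i-D_i(n_i-d)\ge cd/\Lambda\quad(0\le d\le n_i),\qquad D_i(n_i+d)-D_i\le Cd/\Lambda\quad(d\ge0). \tag{12}$$

For $d>M/2$, the second inequality follows instead from $D_i(n_i+d)\le C\sqrt{d/N}\,s_i(N)$ and $s_i(N)\le N/\Lambda$.

Relabel the arms so that $s_1\ge\dots\ge s_k$, with the omitted arms in increasing order of weight. We prove the bounds with $\kappa_j$ computed from the new labels. Step 6 shows that this changes only the constants.

By (12), every used arm has $D_i(2n_i)\le CD_i$. The proof of Lemma 3.6(ii), with a larger $B$, gives a constant $\pi\in(0,1)$ such that (6) holds for every light arm. Put $u_i=u_i(\pi)$ and $R=\sqrt{2/\pi}$. Chebyshev's inequality gives

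$$u_i\le\mu+Rs_i,\qquad P(|X_i-\mu|\le Rs_i)\ge1-\pi/2.$$

If $n\le b/\Gamma$, then $s(\Gamma n)^2\ge\Gamma s(n)^2/2$. By (3), we can therefore fix an integer $\Gamma$ such that

$$\ell(\Gamma n,x)-\ell(n,x)\ge s(n)\quad\text{whenever } n\le b/\Gamma \text{ and } |x-\mu|\le2Rs(n).$$

Call a used arm *free* if $n_i\le b_i/\Gamma$, and *full* otherwise. For a free arm, (12) and (6) give

$$cs_iP(|W_i-\mu|\le2Rs_i)\le n_i/\Lambda\le Cs_iP(W_i<u_i). \tag{13}$$

*Step 1. There are boundedly many full arms.* Consider the full arms that are not poorly known, and suppose there are $m\ge1$ of them. Each has $s_i\le\Lambda^{-1/3}$ and, by (12), $D_i\ge c\Lambda^{-1/3}$. As in Lemma 3.5, the sum of all but one of these $D_i$ is at most the expected maximum of their $X_i-\mu$. That expectation is at most $\sqrt m\,\Lambda^{-1/3}$, so $m\le C$.

Also, every full arm has $s_i\asymp b_i^{-1/2}$ and $s_i\ge D_i\ge cb_i/\Lambda$. Hence $s_i\ge c\Lambda^{-1/3}$.

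*Step 2. The $s_i$ decrease geometrically.* Suppose $m\ge2$ free arms have $s_i$ in an interval $[s,2s]$. Let $i$ be the one with the smallest $u_i$. Let $a>0$ be the probability that all arms outside this set have posterior mean at most $\mu+Rs_i$. Then

$$P(W_i<u_i)\le a(1-\pi)^{m-1},\qquad P(|W_i-\mu|\le2Rs_i)\ge a(1-\pi/2)^{m-1}.$$

By (13), $m\le C$. Together with Step 1, this gives

$$s_j\le Ce^{-c(j-i)}s_i\qquad(i<j). \tag{14}$$

At most $r$ arms have $s_i>\Lambda^{-1/3}$. So Step 1 and (14) show that every full arm has index at most $C$.

*Step 3. Free arms.* Let $H_i=P(\max_lX_l\le\mu+Rs_i)$, which is nonincreasing in $i$. For a free arm, $P(W_i<u_i)\le2H_i$. If $i<k$, then also $P(|W_i-\mu|\le Rs_i)\ge H_i/2$, since $|X_k-\mu|\le Rs_i$ with probability at least $1/2$. Thus (13) gives

$$n_i\le C\Lambda s_iH_i,\qquad\text{and}\qquad n_i\ge c\Lambda s_iH_i\ \text{ if } i<k. \tag{15}$$

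Hence $n_j/n_i\le Cs_j/s_i$ for free arms $i<j$. Moreover, $n_i/b_i\asymp s_i\sqrt{n_i}$ for a free arm. So both $n_i$ and $n_i/b_i$ decrease geometrically along the free arms, in the sense of (14). Since $n_i\ge1$ and $n_i/b_i\le1$, the numbers

$$e_i=n_i^{-1/2}+(n_i/b_i)^{1/2}$$

have a bounded sum over the free arms.

The number of successes on a free arm is within total variation distance $C\sqrt{n_i/b_i}$ of $Bin(n_i,\mu)$. The Berry–Esseen theorem therefore gives

$$|P(X_i\le\mu+y)-\tfrac12|\le C(e_i+y/s_i),\qquad y\ge0 .$$

In addition, every arm has $P(X_i\le\mu)\ge c$ and $P(X_i\le\mu+y)\ge1-s_i^2/y^2$. Using (14) and Step 1, we obtain for every used arm $j$ and every fixed $a>0$

$$H_j\le C2^{-j},\qquad \prod_{i\le j}P(X_i\le\mu)\ge c2^{-j},\qquad \prod_{i>j}P(X_i\le\mu+as_j)\ge c_a>0. \tag{16}$$

In particular, $H_j\asymp2^{-j}$.

A free arm has $s_j\asymp\sqrt{n_j}/b_j$. So (15) gives $n_j\le C\Lambda_j^2/b_j^2$, and the reverse bound if $j<k$. Since also $n_j\le b_j$, we have $n_j\le n_j^{1/4}b_j^{3/4}\le C\Lambda_j^{1/2}b_j^{1/4}$. Both assertions follow for free arms.

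*Step 4. Full arms.* Here $\Lambda_j\asymp\Lambda$. Write $n=n_j$ and $b=b_j$. From $cn/\Lambda\le D_j\le\sqrt n/b$ we get $n\le C\Lambda^2/b^2$.

After $m-1$ observations, at most one success count leads to two possible values of $X(m)$ strictly on opposite sides of $x$. That count has probability at most $(\sup f)/m$, and the two values differ by less than $1/m$. By (2),

$$\ell(m,x)-\ell(m-1,x)\le C\sqrt b/m^2. \tag{17}$$

Now (12) with $d=1$ gives $n^2\le C\Lambda\sqrt b$. So $n\le C\kappa_j$.

Suppose $j<k$. Let $I$ be the interval of $x$ with $|x-\mu|\le2/\sqrt{\delta b}$ and $x(1-x)\ge\delta/6$. Since $EX_k(1-X_k)\ge\delta/3$, the second condition holds for $X_k$ with probability at least $\delta/2$. Since $s_k\le s_j\le b^{-1/2}$, the first fails with probability at most $\delta/4$. Thus $P(X_k\in I)\ge\delta/4$. As $I$ contains $[\mu,\mu+\delta s_j/3]$, (16) gives $P(W_j\in I)\ge c$.

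Let $x\in I$ and $0\le y\le c_2/\sqrt n$, with $c_2$ a small constant. Since $n>b/\Gamma$, (2) gives $f(x\pm y)\ge c\sqrt b$. The two laws $Bin(n,x\pm y)$ are within total variation distance $1/2$. Now $\ell(\infty,x)-\ell(n,x)$ is the expectation of $|\theta-x|$ on the event that exactly one of $\theta$ and $X(n)$ exceeds $x$. Therefore

$$\ell(\infty,x)-\ell(n,x)\ge c\sqrt b\int_0^{c_2/\sqrt n}y\,dy\ge c\sqrt b/n .$$

By (17), $\ell(\infty,x)-\ell(m,x)\le C\sqrt b/m$. Take $m$ to be a large constant multiple of $n$. Then

$$c\sqrt b/n\le D_j(m)-D_j\le Cn/\Lambda,$$

and so $n\ge c\kappa_j$.

*Step 5. Omitted arms.* Let $j$ be the first omitted arm, and suppose $j<k$. Arm $k$ is also omitted, so $P(W_j=\mu)\ge c2^{-j}$ by (16). Hence $c2^{-j}/b_j\le D_j(1)\le C/\Lambda$. It follows that $\kappa_l\le C$ for every $l\ge j$, as required.

*Step 6. The relabeling.* We show that $b_i\le Cb_j$ for $i<j$. This is clear if $i$ is omitted or $b_i\le b_j$, so assume neither. The first bound in (15) holds for arm $i$ even if it is full, because then $H_i\ge c$.

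Give arm $j$ another $n_i$ patients. The standard deviation of its posterior mean becomes at least $cs_i\sqrt{b_i/b_j}$. Also $P(|W_j-\mu|\le Rs_i)\ge H_i/2$. By (3), (12) and (15),

$$\big(c\sqrt{b_i/b_j}-R-1\big)s_iH_i/2\le Cn_i/\Lambda\le Cs_iH_i .$$

Hence $b_i\le Cb_j$. The $j$th smallest weight lies between $\min_{l\ge j}b_l$ and $\max_{l\le j}b_l$, so it is of the same order as $b_j$. □

**Corollary 3.11** *Under the assumptions of Theorem 3.10, the number $J$ of arms used differs by at most $C$ from the number of indices $j$ with $2^jb_j\le\Lambda$. Some optimal strategy uses exactly the $J$ least known arms.*

Proof: The ratio $\Lambda_j/b_j$ falls by at least a half at each step. By Theorem 3.10, arm $\omega(j)$ is omitted if this ratio is below a small constant. It is used if $j<k$ and the ratio is above a large constant. This proves the first assertion.

Yue (1999, Theorem 3.11) showed that $E\max(X(n),x)$ is nonincreasing in $b$ for fixed $\mu$, $n$ and $x$. So moving a whole group to an omitted arm of smaller weight does not reduce the utility. This proves the second assertion. □

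For fixed $\Lambda_j$, the quantity $\kappa_j$ first increases with the weight and only later decreases. Taking $r=3$ in Theorem 3.10 gives the following.

**Corollary 3.12** *Let $k=3$, $\theta_1\sim Beta(1,1)$ and $\theta_2,\theta_3\sim Beta(N^a/2,N^a/2)$, where $0<a<1$ is fixed. For large $N$,*

$$K_1^*\asymp N^{1/2},\qquad \max(K_2^*,K_3^*)\asymp N^{\min(1/2+a/4,\ 2-2a)} .$$

Thus, for $0<a<3/4$, the share of the first stage given to the least known arm tends to zero. When the new treatment turns out badly, the two familiar ones must be told apart, and their small difference takes many patients to detect.

## 4. UNKNOWN TRIAL LENGTH

Now let $N$ be geometric and independent of the success probabilities and the responses. Write $P(N>t)=\gamma^t$ for $t=0,1,\dots$, and suppose that the mean $\bar N=1/(1-\gamma)$ is at least 2. We assume equal prior means, so the order of the first-stage patients does not matter. Any $K\ge0$ is allowed, and the utility is $\bar N(\mu+\gamma^KG)$.

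**Theorem 4.1** *Assume (1), equal prior means and a geometric trial length. Then Theorem 3.7(i) and (ii) hold with $N$ replaced by $\bar N$. So does Theorem 3.10, under its assumption on the number of poorly known arms.*

Proof: An optimal strategy exists because $G\le1$, and it has $G>0$. In place of (4), we have

$$D_i(n_i+d)-D_i\le(\gamma^{-d}-1)G,\qquad d\ge-n_i. \tag{18}$$

The halving argument of Lemma 3.8 gives $c\gamma^{-\lfloor n_i/2\rfloor}\le1$, so $n_i\le C\bar N$. For $|d|\le C\bar N$ we have $|\gamma^{-d}-1|\asymp|d|/\bar N$. Hence (18) and (9) give

$$n_iG\le C\bar ND_i,\qquad D_i(2n_i)\le CD_i,\qquad s_i\le CG .$$

The inequality $\sum D_i\le2G$ of Lemma 3.5 holds for any strategy, so $\sum n_i\le C\bar N$. The proofs of Theorem 3.7(i) and (ii) use optimality only through these four bounds. They apply after $B=8$ is replaced by a larger constant in Lemma 3.6(ii).

Comparison with the strategy that gives $\lceil\bar N\rceil$ patients to the least known arm shows that $G\ge c\bar N/\Lambda$. The reverse bound follows from (9) as before, and (18) then yields (12). The rest of the proof of Theorem 3.10 uses optimality only through (12). □

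## 5. DISCUSSIONS

Theorem 3.7 can be read as a capacity constraint. Apart from $O(\log N)$ light arms, a treatment whose prior is worth $b$ patients takes up order $b\log^2(e+N/b)$ units of a total of order $N$. The two logarithms have different sources. Among many competitors, a treatment wins only by being exceptional, and recognizing this takes about $b\log(N/b)$ patients. Also, the expected shortfall of each of those patients is about $2\log(N/b)$ times the margin by which the treatment wins when it does.

Several questions remain. Apart from the factor $1/2$, our constants are not explicit, and they depend on $\delta$, so very rare successes or failures are not covered. We have not shown that the bound of Theorem 3.9 is sharp for weights below $\log^2N$. Theorem 3.10 gives no lower bound for the last arm, and so it does not settle Yue's conjecture for exactly two arms. It would also be useful to know the individual group sizes when the prior means differ, and how many arms can enter the first stage of a trial with three or more stages.
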